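\documentclass[american]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\PS}{\mathrm{PS}}
\newcommand{\MPS}{\mathrm{MPS}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Cost of Minimums in Random Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We ask how much welfare is lost when the minimum enrollments in a random
  assignment problem are raised. There are $N$ agents with unit demand, strict
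  preferences, and utilities in $[0,1]$, and all quotas are integers. If the old
  allocation misses the new minimums by $k$ seats, it can be repaired at a cost
  of at most $k$. We show that efficiency and fairness together can make the
  cost much larger, and we find its worst-case order. Under the minimums
  probabilistic serial (MPS) mechanism of \citet{ST26}, total expected utility
  falls by at most a constant times $\min\{kN^{1/4},\sqrt{kN}\}$. For all
  integers $1\le k\le N$, there is a market in which every SD efficient and
  envy free mechanism loses a constant fraction of this amount, for suitable
  utilities. In particular, the worst-case cost of a single required seat is
  of order $N^{1/4}$.
\end{abstract}

\section{Introduction}

Roman jurists held that it takes three people to make a \emph{collegium}.
Deans and club organizers make similar rulings today, and they revise them: a
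seminar that needed five students last year needs six this year. Someone who
would rather be elsewhere must then fill the sixth seat. It is tempting to
conclude that the new rule costs, at worst, the welfare of one student.

This reasoning ignores how the student is chosen. When seats are allocated by
lottery, the designer usually wants the lotteries to be efficient and free of
envy. \citet{ST26} (henceforth ST26) achieve both for unit demand with the
\emph{minimums probabilistic serial} (MPS) mechanism, in which agents eat
probability shares of their best available objects. A higher minimum forces
some objects to close sooner. Their consumers reach their next choices early
and exhaust them sooner, which disturbs other agents in turn. Many agents can
lose, although expected enrollments move by only one seat.

This paper determines how large the sum of these losses can be. To be concrete,
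let $N$ agents with strict preferences each demand one object, and let
capacities and minimums be integers. Let $\mu$ be the random allocation under
the old minimums, and let $k$ be the total number of seats by which its
expected enrollments fall short of the new ones. The \emph{total loss} is the
largest possible fall in the sum of expected utilities, over utilities in
$[0,1]$ that agree with the agents' rankings.

There are two main results. The first is an upper bound: the total loss under
MPS is at most
\[
  \min\left\{88\,kN^{1/4},\ \sqrt{2kN}\right\},
\]
whatever the number of objects. The same bound holds for any group of agents,
with $N$ replaced by the size of the group. Taking the old minimums to be zero
gives the cost of having minimums at all.

The second is a lower bound that applies to all SD efficient and envy free
mechanisms. For all integers $1\le k\le N$, we construct a market in which
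raising one minimum by $k$ forces any such mechanism to incur a total loss of
at least $\frac1{40}\min\{kN^{1/4},\sqrt{kN}\}$. Thus the cost of one seat is
unbounded, and MPS has the smallest worst-case cost in this class up to a
constant factor. We have not tried to optimize the constants. The exponent
$1/4$ reflects the fact that seats come in whole numbers; with fractional
quotas, the cost of one seat can be of order $\sqrt N$.

The probabilistic serial (PS) mechanism is due to \citet{BM01}. \citet{BCKM13}
extend it to bihierarchical ceilings, \citet{FSZ18} to submodular supply
constraints, and \citet{Balbuzanov22} to arbitrary constraints. \citet{Bojko20}
gives an earlier treatment of PS with minimum quotas and unit demand. We use
the formulation of ST26, in which all the minimums begin to bind at a single
time. Moving this time is what lets us pass from one profile of minimums to
another.

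The closest quantitative results hold the quotas fixed. \citet{KM10} bound the
effect of one agent's report on the eating process in order to study that
agent's incentives, and \citet{Nguyen26} obtains incentive guarantees under
polymatroid constraints. \citet{WWZ20} bound the gain from manipulating PS.
\citet{GTV25} bound its cardinal inefficiency relative to other allocations in
the same market. The description of PS by closing times, used for example by
\citet{CK10}, is standard, as is the qualitative fact that more supply helps
every agent. We know of no earlier result on the worst-case order of the total
effect of a quota change, even for capacities in ordinary PS. Our method
settles that case as well.

The upper bound reduces to a problem about repeated averaging. \citet{HH19}
study a related problem, in which water levels are averaged in order to raise
the level of one given barrel. We need instead to count the barrels that ever
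reach a given level. We do so by playing a second moment against a measure of
spread. This idea is taken from \citet{PPTWZ09}, who use it to show that a
stack of $n$ blocks can overhang a table by at most order $n^{1/3}$. The market
in our lower bound imitates a countercurrent heat exchanger.

\section{Model}

We write $N$ both for the set of agents and for their number, and $O$ for the
finite set of objects. Each agent $i$ must receive exactly one object and has a
strict ranking $\succ_i$ of $O$. Object $j$ has an integer capacity $c_j\ge1$,
and $\sum_jc_j\ge N$. A \textbf{market} is a tuple $(N,O,\succ,c)$. A profile
of minimums $m$ is \textbf{feasible} if each $m_j$ is an integer with
$0\le m_j\le c_j$, and $\sum_jm_j\le N$.

A \textbf{random allocation} is a nonnegative matrix $\mu=[\mu_{ij}]$ whose rows
sum to one. The \textbf{enrollment} of object $j$ is $\mu_j=\sum_i\mu_{ij}$. We
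call $\mu$ \textbf{implementable} under $m$ if $m_j\le\mu_j\le c_j$ for all $j$.
These are exactly the lotteries over deterministic allocations that respect the
quotas (ST26, Proposition 1).

Let $U_{ir}$ be the set of agent $i$'s $r$ best objects, for $0\le r\le|O|$.
Write $\mu_i(U)=\sum_{j\in U}\mu_{ij}$. We say that $\mu$ \textbf{dominates}
$\nu$ if $\mu_i(U_{ir})\ge\nu_i(U_{ir})$ for all $i$ and $r$. An implementable
allocation is \textbf{SD efficient} if no other implementable allocation
dominates it. An allocation is \textbf{envy free} if
$\mu_i(U_{ir})\ge\mu_{i'}(U_{ir})$ for all $i$, $i'$, and $r$. A mechanism has
one of these properties if all of its outcomes do.

In PS, each agent eats at unit speed during $[0,1]$ from his best object that
has not reached capacity. Let $e_j(u)$ be the amount of $j$ eaten by time $u$.
This function is continuous, nondecreasing, and piecewise affine. Put
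\[
  Q_j(m,u)=\max\{m_j,e_j(u)\}.
\]
For feasible $m$, the sum $\sum_jQ_j(m,u)$ is at most $N$ at $u=0$ and at least
$N$ at $u=1$. Let $\tau(m)$ be the first time at which it equals $N$.

\begin{defn}[ST26, Proposition 4 and Algorithm 1]
  \textbf{Minimums probabilistic serial (MPS) mechanism.} Agents eat as in PS
  until time $\tau(m)$. From then on, an object is available only while the
  amount eaten from it is below its minimum. The outcome $\MPS(m)$ records what
  each agent has eaten at time $1$.
\end{defn}

The enrollment vector of $\MPS(m)$ is $Q(m,\tau(m))$, and $\MPS(0)$ is the PS
outcome. The allocation $\MPS(m)$ is implementable, SD efficient, and envy free
(ST26, Theorem 1).

It remains to say how we measure the effect of a change in the minimums.

\begin{defn}
  Agent $i$'s \textbf{loss} in passing from $\mu$ to $\mu'$ is
  \[
    \ell_i(\mu,\mu')=\max_{0\le r\le|O|}\left[\mu_i(U_{ir})-\mu_i'(U_{ir})\right]\ge0.
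  \]
  The \textbf{total loss} is $L(\mu,\mu')=\sum_i\ell_i(\mu,\mu')$. The
  \textbf{shortfall} of $\mu$ under minimums $m'$ is $\sum_j(m_j'-\mu_j)^+$,
  where $a^+=\max\{a,0\}$.
\end{defn}

Suppose that $i$ has utility $v_r$ for his $r$th choice, where
$1\ge v_1>\dots>v_{|O|}\ge0$. His expected utility falls by
\[
  \sum_{r=1}^{|O|-1}(v_r-v_{r+1})\left[\mu_i(U_{ir})-\mu_i'(U_{ir})\right],
\]
and the supremum of this expression over $v$ is $\ell_i(\mu,\mu')$. Hence
$L(\mu,\mu')$ is the supremum, over such utility profiles, of the net fall in
utilitarian welfare.

The total loss can exceed the shortfall even in a small market.

\begin{example}
  Let $N=\{1,2,3,4\}$ and $O=\{z,a,w\}$, with the following quotas and
  preferences:
  \[
    \begin{array}{c|ccc}
        & c_j & m_j & m_j' \\ \hline
      z & 1   & 0   & 0    \\
      a & 2   & 2   & 2    \\
      w & 4   & 1   & 2
    \end{array}
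    \qquad\qquad
    \begin{aligned}
      1,2 & :z\succ a\succ w \\
      3,4 & :a\succ z\succ w
    \end{aligned}
  \]
  Under $m$, object $z$ closes at time $1/2$ and object $a$ at time $3/4$. Under
  $m'$ we have $\tau(m')=0$, so $z$ closes at once and $a$ closes at time $1/2$.
  The outcomes are
  \[
    \begin{array}{c|ccc}
      \MPS(m) & z   & a   & w   \\ \hline
      1,2     & 1/2 & 1/4 & 1/4 \\
      3,4     & 0   & 3/4 & 1/4
    \end{array}
    \qquad\qquad
    \begin{array}{c|ccc}
      \MPS(m') & z & a   & w   \\ \hline
      1,2      & 0 & 1/2 & 1/2 \\
      3,4      & 0 & 1/2 & 1/2
    \end{array}
  \]
  The shortfall is $1$. Agents 1 and 2 lose $1/2$ each, which accounts for the
  seat taken from $z$. Agents 3 and 4 also lose $1/4$ each, although they never
  held $z$ and the enrollment of $a$ is unchanged. The total loss is $3/2$.
\end{example}

\section{Paths between enrollment vectors}

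Our plan is to connect two MPS outcomes by paths and to add up the losses along
the way. The intermediate points are eating processes with fractional supplies.

A \textbf{stock vector} is a vector $q\in\mathbb R_+^O$ with $\sum_jq_j\ge N$.
In the \textbf{run} with stocks $q$, every agent eats at unit speed from his
best object whose stock is not exhausted, until nothing is left. The time at
which an object is exhausted is its \textbf{closing time}; objects with no
stock close at time $0$. The run may continue past time $1$. Let $\PS(q)$ be
the random allocation formed by what is eaten during $[0,1]$. Thus $\PS(c)$ is
the usual PS outcome.

The first estimate holds for arbitrary stocks.

\begin{prop}
  \label{prop:square}
  For any stock vectors $q$ and $q'$,
  \[
    \sum_{i\in N}\ell_i\big(\PS(q),\PS(q')\big)^2\le2\sum_{j\in O}(q_j-q_j')^+.
  \]
  In particular, if $q\le q'$, then $\PS(q')$ dominates $\PS(q)$.
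\end{prop}
\begin{proof}
  Appendix \ref{app:prelim}.
\end{proof}

To do better, we must rule out long sequences of objects with tiny stocks.
Group the objects with positive stock according to their closing times, and
call each group a \textbf{batch}. A batch is \textbf{light} if its total stock
is less than one.

\begin{defn}
  A path of stock vectors $(q^\theta)_{\theta\in[0,1]}$ is \textbf{admissible}
  if each coordinate is continuous, nondecreasing, and piecewise affine with
  finitely many pieces, and the run with stocks $q^\theta$ has at most two
  light batches for every $\theta$.
\end{defn}

\begin{prop}
  \label{prop:path}
  Let $(q^\theta)$ be admissible. For any set $I$ of $n$ agents,
  \[
    \sum_{i\in I}\ell_i\big(\PS(q^1),\PS(q^0)\big)\le88\,n^{1/4}\sum_{j\in O}(q_j^1-q_j^0).
  \]
\end{prop}
\begin{proof}
  Appendix \ref{app:path}.
\end{proof}

The intuition for the exponent is as follows. A small addition to the stocks
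delays the agents who eat it. The agents who eat from a batch all leave it at
the same moment, so the batch replaces their delays by the average. Normalize
the total delay to one. At any moment, at most $1/\lambda$ agents carry a delay
of $\lambda$ or more. Over the whole time interval, agents in this state eat at
most $1/\lambda$ seats. So only about $1/\lambda$ averagings take place at this
level. We show that $E$ averagings can turn over this population only about
$E^{1/3}$ times before the delay is diluted. The number of agents who ever
carry a delay of $\lambda$ is therefore at most of order $\lambda^{-4/3}$, and
the $n$ largest delays sum to at most order $n^{1/4}$.

An MPS outcome can have many objects with enrollment below one. However, they
all close at the time when the minimums begin to bind, so they belong to a
single batch. This gives the paths that we need.

\begin{prop}
  \label{prop:connect}
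  Let $m\le m'$ be feasible, and let $q$ and $q'$ be the enrollment vectors of
  $\MPS(m)$ and $\MPS(m')$. Put $\bar q_j=\max\{q_j,m_j'\}$. Then
  $\MPS(m)=\PS(q)$ and $\MPS(m')=\PS(q')$, and there are admissible paths from
  $q$ to $\bar q$ and from $q'$ to $\bar q$.
\end{prop}
\begin{proof}
  Appendix \ref{app:prelim}.
\end{proof}

\section{The cost of minimums}

We can now state the upper bound.

\begin{thm}
  \label{thm:upper}
  Fix a market and feasible minimums $m\le m'$. Let $\mu=\MPS(m)$ and
  $\mu'=\MPS(m')$, and let $k$ be the shortfall of $\mu$ under $m'$. For any set
  $I$ of $n$ agents,
  \[
    \sum_{i\in I}\ell_i(\mu,\mu')\le\min\left\{88\,kn^{1/4},\ \sqrt{2kn}\right\}.
  \]
  The gains $\sum_{i\in I}\ell_i(\mu',\mu)$ satisfy the same bound.
\end{thm}
\begin{proof}
  Take $q$, $q'$, and $\bar q$ from Proposition \ref{prop:connect}. Both $q$ and
  $q'$ lie below $\bar q$ and sum to $N$, while $\bar q$ sums to $N+k$. Hence
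  $\sum_j(q_j-q_j')^+\le\sum_j(\bar q_j-q_j')=k$. Proposition \ref{prop:square}
  and the Cauchy--Schwarz inequality give the bound $\sqrt{2kn}$.

  By Proposition \ref{prop:square}, $\PS(\bar q)$ dominates $\mu$, so
  $\ell_i(\mu,\mu')\le\ell_i(\PS(\bar q),\PS(q'))$. Proposition \ref{prop:path},
  applied to the path from $q'$ to $\bar q$, gives the bound $88kn^{1/4}$. For
  the gains, exchange the roles of $q$ and $q'$.
\end{proof}

The shortfall is at most $\sum_j(m_j'-m_j)$, and it can be much smaller, since
required seats that would have been filled anyway are not counted. With $m=0$,
the theorem compares MPS to ordinary PS.

\begin{rem}
  Let $I$ be the set of agents who lose at least $\lambda>0$. Theorem
  \ref{thm:upper} gives $|I|\le\min\{(88k/\lambda)^{4/3},\,2k/\lambda^2\}$. This
  bound depends on neither the number of agents nor the number of objects.
\end{rem}

A market can have many SD efficient and envy free allocations, so one might
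hope that another selection would be far less sensitive than MPS. The next
result rules this out in the worst case.

\begin{thm}
  \label{thm:lower}
  For all integers $1\le k\le N$, there are a market with $N$ agents and
  feasible minimums $m\le m'$, where $m'$ raises one minimum by $k$ and leaves
  the others unchanged, such that:
  \begin{enumerate}
    \item There is exactly one SD efficient and envy free allocation $\mu^*$
          under $m$. It is also the only one when there are no minimums. Its
          shortfall under $m'$ is $k$.
    \item Every SD efficient and envy free allocation $\mu'$ under $m'$ satisfies
          \[
            L(\mu^*,\mu')\ge\frac1{40}\min\left\{kN^{1/4},\ \sqrt{kN}\right\}.
          \]
  \end{enumerate}
\end{thm}
\begin{proof}
  Appendix \ref{app:lower}.
\end{proof}

In the construction, objects form a grid of width about $2K$ and length $K^2$,
where $K$ is proportional to $\min\{N^{1/4},\sqrt{N/k}\}$. Teams of agents eat
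their way across the grid along diagonals, half from each side. The higher
minimum displaces only the teams that start at the first row. Each of them
passes its loss to the teams that it meets, and these pass it to later teams
before they leave. The loss escapes through the sides as slowly as heat, so it
survives while the teams in the grid are replaced about $K$ times. Preferences
are arranged so that two teams that meet share an upper contour set. Envy
freeness then forces the transfer, whichever efficient mechanism is used.

Together, the theorems identify two regimes. For $1\le k\le\sqrt N$, the
worst-case cost per seat is of order $N^{1/4}$. For larger $k$ it is of order
$\sqrt{N/k}$, and it is bounded only when the shortfall is a constant fraction
of the market.

\begin{rem}
  Neither property causes this amplification on its own. In the setting of
  Theorem \ref{thm:upper}, the enrollments $q$ can be changed into $q'$ by
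  moving at most $k$ units of probability in $\mu$. Any SD efficient allocation
  under $m'$ that dominates the result has total loss at most $k$.
  Alternatively, giving every agent the lottery $q/N$ under $m$ and $q'/N$
  under $m'$ is envy free, and again the total loss is at most $k$.
\end{rem}

\begin{rem}
  \label{rem:fractional}
  The bound $88kn^{1/4}$ needs integer quotas. If fractional quotas are allowed,
  as constraints on expected enrollments, Theorem \ref{thm:lower} holds with
  the lower bound $\sqrt{kN}/40$. See the end of Appendix \ref{app:lower}.
\end{rem}

\subsection{Capacities}

The same estimates give the cost of removing seats when there are no minimums.

\begin{thm}
  \label{thm:capacity}
  Suppose there are no minimums. Let $c'\le c$ be positive integer capacities
  with $\sum_jc_j'\ge N$, and let $k=\sum_j(c_j-c_j')$. Then
  \[
    L\big(\PS(c),\PS(c')\big)\le\min\left\{88\,kN^{1/4},\ \sqrt{2kN}\right\}.
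  \]
  For all integers $1\le k<N$, there is a market with $N$ agents in which
  removing $k$ seats from one object causes a total loss of at least
  $\frac1{40}\min\{kN^{1/4},\sqrt{kN}\}$ under every SD efficient and envy free
  mechanism.
\end{thm}
\begin{proof}
  Every stock on the line segment from $c'$ to $c$ is at least one, so this
  segment is admissible. The upper bound follows from Propositions
  \ref{prop:square} and \ref{prop:path}. The lower bound is in Appendix
  \ref{app:lower}.
\end{proof}

\section{Conclusion}

A minimum that is short by one seat can be met by moving one agent. Meeting it
with an efficient and envy free lottery can cost much more. With unit demand,
strict preferences, and integer quotas, the worst-case total loss from a
shortfall of $k\ge1$ seats has order $\min\{kN^{1/4},\sqrt{kN}\}$. MPS attains
this order, and no SD efficient and envy free mechanism improves on it. The
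markets that exhibit the worst case have many objects and carefully interlocked
preferences; we make no claim about typical markets. The upper bound holds in
every market, and it assures a designer that the average agent loses at most
$\sqrt{2k/N}$. Our proofs use closing times that are common to all agents, so
they do not cover agents who demand several distinct objects.

\newpage

\begin{thebibliography}{99}

\bibitem[Balbuzanov(2022)]{Balbuzanov22}
Balbuzanov, I. (2022). Constrained random matching. \emph{Journal of Economic
Theory}, 203, 105472.

\bibitem[Bogomolnaia and Moulin(2001)]{BM01}
Bogomolnaia, A., \& Moulin, H. (2001). A new solution to the random assignment
problem. \emph{Journal of Economic Theory}, 100(2), 295--328.

\bibitem[Bojko(2020)]{Bojko20}
Bojko, M. (2020). The probabilistic serial and random priority mechanisms with
minimum quotas. arXiv:2012.11028.

\bibitem[Budish et~al.(2013)]{BCKM13}
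Budish, E., Che, Y.-K., Kojima, F., \& Milgrom, P. (2013). Designing random
allocation mechanisms: Theory and applications. \emph{American Economic
Review}, 103(2), 585--623.

\bibitem[Che and Kojima(2010)]{CK10}
Che, Y.-K., \& Kojima, F. (2010). Asymptotic equivalence of probabilistic
serial and random priority mechanisms. \emph{Econometrica}, 78(5), 1625--1672.

\bibitem[Fujishige et~al.(2018)]{FSZ18}
Fujishige, S., Sano, Y., \& Zhan, P. (2018). The random assignment problem with
submodular constraints on goods. \emph{ACM Transactions on Economics and
Computation}, 6(1).

\bibitem[Garg et~al.(2025)]{GTV25}
Garg, J., Tao, Y., \& V\'egh, L. A. (2025). Tight efficiency bounds for the
probabilistic serial and related mechanisms. arXiv:2507.03359.

\bibitem[H\"aggstr\"om and Hirscher(2019)]{HH19}
H\"aggstr\"om, O., \& Hirscher, T. (2019). Water transport on infinite graphs.
\emph{Random Structures \& Algorithms}, 54(3), 515--527.

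\bibitem[Kojima and Manea(2010)]{KM10}
Kojima, F., \& Manea, M. (2010). Incentives in the probabilistic serial
mechanism. \emph{Journal of Economic Theory}, 145(1), 106--123.

\bibitem[Nguyen(2026)]{Nguyen26}
Nguyen, T. (2026). What makes a market large? arXiv:2612.06241.

\bibitem[Paterson et~al.(2009)]{PPTWZ09}
Paterson, M., Peres, Y., Thorup, M., Winkler, P., \& Zwick, U. (2009). Maximum
overhang. \emph{American Mathematical Monthly}, 116(9), 763--787.

\bibitem[Sandholtz and Tai(2026)]{ST26}
Sandholtz, W., \& Tai, A. (2026). Random matching with minimums.
arXiv:2605.26367.

\bibitem[Wang et~al.(2020)]{WWZ20}
Wang, Z., Wei, Z., \& Zhang, J. (2020). Bounded incentives in manipulating the
probabilistic serial rule. arXiv:2001.10640.

\end{thebibliography}

\newpage
\appendix

\section{Proofs}

\subsection{Proofs of Propositions \ref{prop:square} and \ref{prop:connect}}
\label{app:prelim}

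It is convenient to take closing times as given. For $t\in\mathbb R_+^O$,
suppose that object $j$ is open during $[0,t_j)$ and that every agent eats his
best open object at unit speed. Put
\[
  F_{ir}(t)=\max_{j\in U_{ir}}t_j,
\]
where the maximum over the empty set is $0$. Agent $i$ eats his $r$th choice
during $[F_{i,r-1}(t),F_{ir}(t))$, so he eats a total of $F_{ir}(t)$ from
$U_{ir}$. The total consumption of object $j$ is
\[
  C_j(t)=\sum_{i\in N}\Big(t_j-\max_{l\succ_ij}t_l\Big)^+.
\]
If $t$ is the vector of closing times in the run with stocks $q$, then
\begin{equation}
  \label{eq:run}
  C(t)=q\qquad\text{and}\qquad\PS(q)_i(U_{ir})=\min\{F_{ir}(t),1\}.
\end{equation}

\begin{lem}
  \label{lem:square}
  Let $t,t'\in\mathbb R_+^O$ and $H>0$. Put
  \[
    \Delta_i=\max_{0\le r\le|O|}\big[\min\{F_{ir}(t),H\}-\min\{F_{ir}(t'),H\}\big],
    \qquad
    \kappa=\sum_j\big(C_j(t)-C_j(t')\big)^+.
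  \]
  Then $\sum_i\Delta_i^2\le2H\kappa$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:square}]
  Let $t\vee t'$ be the coordinatewise maximum. We have
  $F_{ir}(t\vee t')=\max\{F_{ir}(t),F_{ir}(t')\}$. Since $C_j$ is nonincreasing
  in every coordinate other than $t_j$, we also have
  $C_j(t\vee t')\le\max\{C_j(t),C_j(t')\}$. Replacing $t$ by $t\vee t'$
  therefore leaves each $\Delta_i$ unchanged and does not increase $\kappa$. So
  we may assume that $t\ge t'$.

  Fix $u\in[0,H]$ and let $S=\{j:t_j'\le u\}$. Let $r_i(u)$ be the largest $r$
  with $U_{ir}\subseteq S$, and put
  \[
    d_i(u)=F_{i,r_i(u)}(t)-F_{i,r_i(u)}(t')\ge0.
  \]
  Under $t'$, agent $i$ eats exactly $F_{i,r_i(u)}(t')$ from $S$, because his
  next choice, if there is one, stays open beyond time $u$. Under $t$, he eats
  at least $F_{i,r_i(u)}(t)$ from $S$. Hence
  \begin{equation}
    \label{eq:instant}
    \sum_id_i(u)\le\sum_{j\in S}\big(C_j(t)-C_j(t')\big)\le\kappa.
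  \end{equation}

  Suppose $\Delta_i>0$. Let $r$ attain the maximum that defines $\Delta_i$, and
  let $a=F_{ir}(t')$. Then $a+\Delta_i=\min\{F_{ir}(t),H\}$. For
  $u\in[a,a+\Delta_i]$ we have $r_i(u)\ge r$ and $F_{i,r_i(u)}(t')\le u$, so
  $d_i(u)\ge a+\Delta_i-u$. Thus $\int_0^Hd_i(u)\,du\ge\Delta_i^2/2$.
  Integrating (\ref{eq:instant}) over $[0,H]$ proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:square}}]
  Apply Lemma \ref{lem:square} with $H=1$ to the closing times of the two runs,
  and use (\ref{eq:run}).
\end{proof}

\begin{lem}
  \label{lem:unique}
  If $C(t)=C(t')$, then $F(t)=F(t')$, and $t_j=t_j'$ whenever $C_j(t)>0$.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:unique}]
  For the first claim, apply Lemma \ref{lem:square} in both directions with $H$
  larger than all coordinates of $t$ and $t'$. For the second, let $r(i,j)$ be
  the rank of $j$ for agent $i$. We have $F_{i,r(i,j)}(t)\ge t_j$, with equality
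  if $i$ eats a positive amount of $j$. Therefore
  \begin{equation}
    \label{eq:recover}
    t_j=\min_iF_{i,r(i,j)}(t)\qquad\text{whenever }C_j(t)>0,
  \end{equation}
  and likewise for $t'$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:connect}}]
  Let $\tilde m$ be a real vector with $0\le\tilde m\le c$, and let $u\in[0,1]$
  satisfy $\sum_jQ_j(\tilde m,u)\ge N$. Consider the process that follows PS
  until time $u$, and afterwards keeps each object $j$ open only while its
  consumption is below $\tilde m_j$. Continue until every object is closed. The
  closing times $t$ of this process satisfy $C(t)=Q(\tilde m,u)$. By Lemma
  \ref{lem:unique}, it has the same values $F_{ir}$ as the run with stocks
  $Q(\tilde m,u)$, and the same closing times for objects with positive stock.

  Write $\tau=\tau(m)$ and $\tau'=\tau(m')$. For $(\tilde m,u)=(m,\tau)$ the
  process is MPS, so $\MPS(m)=\PS(q)$. In the same way, $\MPS(m')=\PS(q')$.

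  In general, an object that closes before $u$ has stock $c_j\ge1$, and an
  object that closes after $u$ has stock $\tilde m_j>0$. A light batch must
  therefore either close at $u$ or contain an object for which $\tilde m_j$ is
  not an integer. If at most one coordinate of $\tilde m$ is not an integer,
  there are at most two light batches.

  Since $m\le m'$, we have $\tau'\le\tau$ and $\bar q=Q(m',\tau)$. To go from
  $q'$ to $\bar q$, use $Q(m',u)$ and increase $u$ from $\tau'$ to $\tau$. To go
  from $q$ to $\bar q$, use $Q(\tilde m,\tau)$ and increase $\tilde m$ from $m$
  to $m'$, one coordinate at a time. Both paths are continuous, nondecreasing,
  and piecewise affine. By the previous paragraph, they are admissible.
\end{proof}

\subsection{Proof of Proposition \ref{prop:path}}
\label{app:path}

We first study the averaging process on its own. We then show that it describes
the derivatives of the closing times along an admissible path.

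\begin{defn}
  An \textbf{averaging process} consists of times $0=T_0<T_1<\dots<T_B\le1$,
  nonempty sets $A_1,\dots,A_B\subseteq N$, and numbers
  $\rho_1,\dots,\rho_B\ge0$. Its \textbf{levels} $x^0,\dots,x^B\in\mathbb R_+^N$
  are given by $x^0=0$ and
  \[
    y_b=\frac1{|A_b|}\Big(\rho_b+\sum_{i\in A_b}x_i^{b-1}\Big),
    \qquad
    x_i^b=\begin{cases}
      y_b       & \text{if }i\in A_b, \\
      x_i^{b-1} & \text{otherwise.}
    \end{cases}
  \]
  For $i\in A_b$, let $\pi(i,b)$ be the largest $b'<b$ with $i\in A_{b'}$, or $0$
  if there is none. The \textbf{meal} $(i,b)$ is the interval
  $[T_{\pi(i,b)},T_b)$. Step $b$ is \textbf{light} if the lengths of its meals
  sum to less than one.
\end{defn}

\begin{lem}
  \label{lem:average}
  In an averaging process with at most two light steps, every set $I$ of $n$
  agents satisfies
  \[
    \sum_{i\in I}\max_bx_i^b\le88\,n^{1/4}\sum_b\rho_b.
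  \]
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:average}]
  The levels are linear in $\rho$, so we may assume that $\sum_b\rho_b=1$. Then
  $\sum_ix_i^b\le1$ for all $b$. Fix $\lambda\in(0,1]$, and let $M$ be the number
  of agents with $\max_bx_i^b\ge\lambda$. We will show that
  \begin{equation}
    \label{eq:weak}
    M\le60\,\lambda^{-4/3}.
  \end{equation}
  This suffices. It implies that the $s$th largest of the numbers $\max_bx_i^b$
  is at most $(60/s)^{3/4}\le22s^{-3/4}$, and $\sum_{s=1}^ns^{-3/4}\le4n^{1/4}$.

  For $a\ge0$, write $\hat a=\min\{a,\lambda\}$. For each step $b$, define
  \begin{align*}
    R_b      & =\{i\in A_b:\lambda/2\le x_i^{b-1}<y_b\},
             & n_b & =|R_b|,\\
    \alpha_b & =\sum_{i\in A_b}\big(\hat y_b-\hat x_i^{b-1}\big)^2,
             & h_b & =\sum_{i\in R_b}\big(\hat y_b-\hat x_i^{b-1}\big).
  \end{align*}
  Thus $h_b$ is the progress toward $\lambda$ made at step $b$ by agents who are
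  already halfway there. We bound three quantities and then combine them.

  \medskip\noindent\textit{Part 1.} $\sum_b\alpha_b\le2\lambda$.\medskip

  Let $\phi(a)=\int_0^a2\hat v\,dv$ and $\Phi(x)=\sum_i\phi(x_i)$. For all
  $a,y\ge0$,
  \[
    \phi(a)-\phi(y)-2\hat y(a-y)=\int_y^a2(\hat v-\hat y)\,dv\ge(\hat a-\hat y)^2.
  \]
  Take $a=x_i^{b-1}$ and $y=y_b$, and sum over $i\in A_b$. Since
  $\sum_{i\in A_b}(x_i^{b-1}-y_b)=-\rho_b$, this gives
  \[
    \alpha_b\le\Phi(x^{b-1})-\Phi(x^b)+2\lambda\rho_b.
  \]
  Now sum over $b$, using $\Phi(x^0)=0$ and $\Phi\ge0$.

  Call the meal $(i,b)$ a \textbf{leap} if
  $\hat y_b-\hat x_i^{b-1}\ge\lambda/4$. Each leap contributes at least
  $\lambda^2/16$ to $\sum_b\alpha_b$, so there are at most $32/\lambda$ leaps.

  \medskip\noindent\textit{Part 2.} $\sum_bn_bh_b\le4/\lambda$.\medskip

  For $0\le r\le N$, let $S_r(x)$ be the sum of the $r$ largest coordinates of
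  $x$, and put
  \[
    \delta_{b,r}=S_r(x^{b-1})+\rho_b-S_r(x^b).
  \]
  The function $S_r$ is convex and symmetric, so averaging some coordinates does
  not increase it. Adding a nonnegative vector with sum $\rho_b$ increases it by
  at most $\rho_b$. Hence $\delta_{b,r}\ge0$. By telescoping,
  $\sum_b\delta_{b,r}\le1$ for each $r$.

  Fix $b$ with $n_b\ge1$. Let $J_0=\{i\in N:x_i^{b-1}\ge y_b\}$. For
  $0\le v<n_b$, form $J_v$ by adding to $J_0$ the $v$ members of $R_b$ with the
  highest levels in $x^{b-1}$. The coordinates of $x^b$ are at least $y_b$ on
  $J_v$ and at most $y_b$ elsewhere. So $S_{|J_v|}(x^b)=\sum_{i\in J_v}x_i^b$,
  and
  \[
    \delta_{b,|J_v|}
    \ge\rho_b-\sum_{i\in J_v}\big(x_i^b-x_i^{b-1}\big)
    =\sum_{i\notin J_v}\big(x_i^b-x_i^{b-1}\big)
    \ge\frac{n_b-v}{n_b}\,h_b.
  \]
  The last inequality holds because no level outside $J_0$ falls, and
  $R_b\setminus J_v$ consists of the $n_b-v$ members of $R_b$ who rise the most.

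  All agents in $J_0\cup R_b$ have $x_i^{b-1}\ge\lambda/2$, so
  $|J_0|+n_b\le2/\lambda$. The numbers $|J_v|$ are therefore distinct and less
  than $r^*=\min\{N,\lfloor2/\lambda\rfloor\}$. Summing over $v$ gives
  $\sum_{r=0}^{r^*-1}\delta_{b,r}\ge n_bh_b/2$. Summing over $b$ then gives
  $\sum_bn_bh_b\le2r^*\le4/\lambda$.

  \medskip\noindent\textit{Part 3.} The number $E$ of steps with $y_b>\lambda/2$
  is at most $38/\lambda$.\medskip

  Each meal $(i,b)$ of such a step is a leap or has $x_i^{b-1}>\lambda/4$. The
  leaps have total length at most $32/\lambda$. Next, if a time
  $u\in[T_{b'},T_{b'+1})$ lies in the meal $(i,b)$, then $x_i^{b'}=x_i^{b-1}$. At
  most $4/\lambda$ coordinates of $x^{b'}$ exceed $\lambda/4$, and the meals of
  any one agent are disjoint. So each time lies in at most $4/\lambda$ meals of
  the second kind, and these meals have total length at most $4/\lambda$. All
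  but two steps have meals of total length at least one. Hence
  $E\le36/\lambda+2\le38/\lambda$.

  \medskip\noindent\textit{Part 4.} Proof of (\ref{eq:weak}).\medskip

  By the Cauchy--Schwarz inequality, $h_b^2\le n_b\alpha_b$, and so
  $h_b\le\alpha_b^{1/3}(n_bh_b)^{1/3}$. Also, $h_b=0$ unless $y_b>\lambda/2$.
  H\"older's inequality and Parts 1--3 give
  \[
    \sum_bh_b\le\Big(\sum_b\alpha_b\Big)^{1/3}\Big(\sum_bn_bh_b\Big)^{1/3}E^{1/3}
    \le\Big(\frac{304}{\lambda}\Big)^{1/3}\le7\lambda^{-1/3}.
  \]

  Consider an agent who reaches level $\lambda$ and has no leap. Up to the first
  step at which he reaches $\lambda$, take the last step that he enters with a
  level below $\lambda/2$. He leaves that step with a level below $3\lambda/4$.
  From then until he reaches $\lambda$, his level is at least $\lambda/2$, so
  every increase of $\hat x_i$ is counted in some $h_b$. He therefore
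  contributes at least $\lambda/4$ to $\sum_bh_b$. At most $32/\lambda$ agents
  have a leap, so
  \[
    M\le\frac{32}\lambda+\frac4\lambda\cdot7\lambda^{-1/3}\le60\,\lambda^{-4/3}.\qedhere
  \]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:path}}]
  Let $t^\theta$ be the closing times of the run with stocks $q^\theta$. We first
  check that $\theta\mapsto F(t^\theta)$ is continuous and piecewise affine.
  Consider
  \[
    Z=\{(\theta,t)\in[0,1]\times\mathbb R_+^O:C(t)=q^\theta\}.
  \]
  This set is bounded, since $\sum_jC_j(t)=N\max_jt_j$. Both $C$ and $F$ are
  linear on each closed cone obtained by fixing the order of the coordinates of
  $t$. So $Z$ is a finite union of polytopes, and so is its image under
  $(\theta,t)\mapsto(\theta,F(t))$. By Lemma \ref{lem:unique}, this image is the
  graph of $\theta\mapsto F(t^\theta)$. A function on $[0,1]$ whose graph is a
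  finite union of polytopes is continuous and has finitely many affine pieces.

  By (\ref{eq:recover}), we can now delete finitely many points from $[0,1]$ so
  that the following holds on each remaining open interval. The stocks and
  closing times are affine in $\theta$. The set of objects with positive stock
  is constant. The weak order of the closing times, together with the number
  $1$, is constant.

  Fix one such interval. The batches do not change on it, and neither does the
  set of objects that each agent eats. Let $T_1<\dots<T_B$ be the closing times
  of the batches that close before time $1$, and put $T_0=0$. Let $\sigma_b$ be
  the total stock of batch $b$, and let $A_b$ be the set of agents who eat from
  it. An agent in $A_b$ starts eating from this batch when his previous batch
  closes, or at time $0$, and he stops at $T_b$. Therefore
  \begin{equation}
    \label{eq:batch}
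    \sigma_b=\sum_{i\in A_b}\big(T_b-T_{\pi(i,b)}\big).
  \end{equation}

  Use a dot for the derivative in $\theta$, and put $\rho_b=\dot\sigma_b\ge0$.
  For each $\theta$ in the interval, these data form an averaging process. By
  (\ref{eq:batch}) and admissibility, it has at most two light steps.
  Differentiating (\ref{eq:batch}) gives
  \[
    |A_b|\,\dot T_b=\rho_b+\sum_{i\in A_b}\dot T_{\pi(i,b)}.
  \]
  By induction on $b$, it follows that $\dot T_b=y_b$.

  Each $F_{ir}(t^\theta)$ is either zero or the closing time of a batch from which
  $i$ eats. By (\ref{eq:run}), $\PS(q^\theta)_i(U_{ir})$ is therefore either
  constant on the interval or equal to some $T_b$ with $i\in A_b$. In both
  cases, its derivative is at most $\max_bx_i^b$. This bound does not depend on
  $r$, so
  \[
    \ell_i\big(\PS(q^1),\PS(q^0)\big)\le\int_0^1\max_bx_i^b(\theta)\,d\theta.
  \]
  Sum over $i\in I$ and apply Lemma \ref{lem:average}. Since
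  $\sum_b\rho_b\le\sum_j\dot q_j^\theta$, the proposition follows.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:capacity}: Lower bounds}
\label{app:lower}

Let $R=\min\{N^{1/4},\sqrt{N/k}\}$. We must produce a total loss of at least
$kR/40$.

If $R<8$, take two objects $z$ and $w$ with capacity $N$, and let every agent
prefer $z$. Let $m=0$, and let $m'$ give $w$ the minimum $k$. The only SD
efficient allocation under $m$ gives everyone $z$. Any allocation that is
implementable under $m'$ causes a total loss of at least $k\ge kR/40$. The same
is true if, for $k<N$, we instead remove $k$ seats from $z$. This proves both
lower bounds in this case.

From now on, assume that $R\ge8$. Put $K=\lfloor R/4\rfloor$, so that $K\ge2$ and
$K\ge R/6$. Let $g$ be the smallest multiple of $4K^2$ that is at least $2k$.

\medskip\noindent\textit{Objects and agents.}
The objects are $z$, $w$, and the points of the grid
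\[
  G=\{(s,p)\in\mathbb Z^2:1\le s\le K^2,\ -K\le p\le K\}.
\]
For each line $p-s=\text{constant}$ or $p+s=\text{constant}$ that meets $G$,
there is a \textbf{team} of $g$ agents. There are $2(K^2+2K)\le4K^2$ teams. They
contain at most
\[
  4K^2(2k+4K^2)=8kK^2+16K^4\le\frac N2+\frac N{16}
\]
agents. The remaining agents rank $w$ first.

The \textbf{route} of a team lists the grid points on its line in increasing
order of $s$. If the first of these has $s=1$, we put $z$ in front. Exactly
$4K+2$ routes begin with $z$. The \textbf{predecessor} of an object on a route
is the previous object on that route, or the symbol $\circ$ if there is none.
Each $j\in G$ lies on exactly two routes. Denote its predecessors on them by
$a(j)$ and $b(j)$; these may coincide.

\medskip\noindent\textit{Preferences.}
Define sets of objects recursively by
\[
  P(\circ)=\emptyset,\qquad P(z)=\{z\},\qquad
  P(j)=\{j\}\cup P(a(j))\cup P(b(j))\quad\text{for }j\in G.
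\]
Every grid point in $P(j)\setminus\{j\}$ has a smaller first coordinate than $j$.
The members of a team with route $j_1,\dots,j_h$ share the ranking
\[
  j_1\succ\text{rest of }P(j_1)\succ j_2\succ\text{rest of }P(j_2)\succ\cdots
  \succ j_h\succ\text{rest of }P(j_h)\succ w\succ\text{all others}.
\]
Here ``rest of'' means the elements not yet listed, in any fixed order. For each
$j$ on the route, $P(j)$ is an upper contour set of this ranking.

\medskip\noindent\textit{Quotas.}
Put
\[
  t_\circ=0,\qquad t_z=\frac14,\qquad t_{(s,p)}=\frac14+\frac s{4K^2}.
\]
These numbers are at most $1/2$ and increase strictly along each route. Let
\[
  c_z=g(4K+2)t_z,\qquad
  c_j=g\big(2t_j-t_{a(j)}-t_{b(j)}\big)\quad\text{for }j\in G,\qquad c_w=N.
\]
These are positive integers, since $4K^2$ divides $g$. Also, $c_z\ge g\ge2k$.

Define $\mu^*$ as follows. A team member receives $t_j-t_{j'}$ of each object $j$
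on his route, where $j'$ is its predecessor on that route. All remaining
probability, for all agents, goes to $w$. Then $\mu^*$ fills $z$ and the grid
exactly to capacity, and $\mu_i^*(P(j))=t_j$ for each $j$ on $i$'s route. Let
\[
  m_z=0,\qquad m_j=c_j\quad\text{for }j\in G,\qquad
  m_w=\mu_w^*=N-c_z-\sum_{j\in G}c_j.
\]
Obtain $m'$ by adding $k$ to $m_w$. Both profiles are feasible, since $k\le c_z$.
The allocation $\mu^*$ is implementable under $m$, and its shortfall under $m'$
is $k$.

\medskip
To track the losses, put
\[
  \psi_\circ=0,\qquad\psi_z=K^2,\qquad\psi_{(s,p)}=K^2-p^2-s.
\]
We say that $\nu$ \textbf{admits a swap} if there are agents $i,i'$ and objects
$l,l'$ with $\nu_{il}>0$, $\nu_{i'l'}>0$, $l'\succ_il$, and $l\succ_{i'}l'$.
Exchanging small equal shares then helps both agents and leaves the enrollments
unchanged. So an SD efficient allocation admits no swap, whatever the quotas.

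\begin{lem}
  \label{lem:grid}
  Let $0\le\eps\le1/(8K^3)$, and write $t^\eps=t-\eps\psi$. Let $\nu$ be an envy
  free random allocation that admits no swap. Suppose that $\nu_j\le c_j$ for all
  $j\in G$ and that $\nu_z\le g(4K+2)t_z^\eps$. Then $\nu_i(P(j))\le t_j^\eps$ for
  every team member $i$ and every object $j$ on his route.
\end{lem}
\begin{proof}[Proof of Lemma \ref{lem:grid}]
  By envy freeness, members of a team receive the same lottery. Moreover, agents
  who share an upper contour set receive it with the same probability. So
  $f_j=\nu_i(P(j))$ is the same for all agents $i$ whose route contains $j$. Put
  $f_\circ=0=t_\circ^\eps$. The assumption on $\nu_z$ gives $f_z\le t_z^\eps$.

  Fix $j=(s,p)\in G$, and write $a=a(j)$ and $b=b(j)$. We claim that
  \begin{align}
    f_j      & \le\max\Big\{f_a,\ f_b,\ \tfrac12\big(f_a+f_b+c_j/g\big)\Big\},
    \label{eq:sub}\\
    t_j^\eps & \ge\max\Big\{t_a^\eps,\ t_b^\eps,\ \tfrac12\big(t_a^\eps+t_b^\eps+c_j/g\big)\Big\}.
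    \label{eq:super}
  \end{align}
  The lemma follows from these inequalities by induction on $s$.

  To prove (\ref{eq:sub}), let $X=P(a)$ and $Y=P(b)$. Take an agent $i$ from the
  team that comes to $j$ from $a$, and an agent $i'$ from the other team through
  $j$. Agent $i$ ranks $X$ first, then $j$, then $Y\setminus X$. Agent $i'$ ranks
  $Y$ first, then $j$, then $X\setminus Y$. If $\nu_i(Y\setminus X)>0$, then $i'$
  holds nothing from $\{j\}\cup(X\setminus Y)$, since there is no swap. In that
  case $f_j=\nu_{i'}(Y)=f_b$. Similarly, if $\nu_{i'}(X\setminus Y)>0$, then
  $f_j=f_a$. If both quantities are zero, then
  \[
    2f_j=f_a+\nu_{ij}+f_b+\nu_{i'j}\le f_a+f_b+c_j/g.
  \]

  To prove (\ref{eq:super}), consider either predecessor of $j$, say $a$. Let
  $(s-1,p')$ be the previous lattice point on the same line, so that $p'=p\pm1$.
  We check that
  \begin{equation}
    \label{eq:pred}
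    \psi_a\ge K^2-(p')^2-(s-1)\qquad\text{and}\qquad t_j^\eps\ge t_a^\eps.
  \end{equation}
  \begin{enumerate}
    \item \textbf{Case 1.} $a\in G$. The first inequality is an equality. Also,
          $\psi_j-\psi_a=\pm2p\le2K$, so
          $t_j^\eps-t_a^\eps\ge1/(4K^2)-2K\eps\ge0$.
    \item \textbf{Case 2.} $a=z$. Then $s=1$, and the first inequality reads
          $K^2\ge K^2-(p')^2$. The second holds because $t_j>t_z$ and
          $\psi_j<\psi_z$.
    \item \textbf{Case 3.} $a=\circ$. The line enters the grid through a side, so
          $|p'|=K+1$ and $|p|=K$. The right side of the first inequality is
          negative. The second holds because $t_j>0$ and $\psi_j=-s<0$.
  \end{enumerate}
  The two lines through $j$ give the two values $p'=p\pm1$. Adding the first
  inequality in (\ref{eq:pred}) for these two lines yields
  $\psi_a+\psi_b\ge2\psi_j$. Hence
  \[
    t_a^\eps+t_b^\eps+c_j/g=2t_j-\eps(\psi_a+\psi_b)\le2t_j^\eps,
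  \]
  which completes the proof of (\ref{eq:super}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
  Let $\nu$ be SD efficient and envy free, either under $m$ or with no minimums.
  Such an allocation exists, since MPS provides one. Lemma \ref{lem:grid} applies
  with $\eps=0$. Let $U$ be a nonempty upper contour set of an agent $i$. If
  $w\in U$, then $\mu_i^*(U)=1\ge\nu_i(U)$. Otherwise $i$ belongs to a team. Let
  $j$ be the last object of his route that lies in $U$. Then $U\subseteq P(j)$,
  and
  \[
    \nu_i(U)\le\nu_i(P(j))\le t_j=\mu_i^*(U).
  \]
  So the implementable allocation $\mu^*$ dominates $\nu$, and SD efficiency
  gives $\nu=\mu^*$. This proves the first part.

  Now let $\mu'$ be SD efficient and envy free under $m'$. Put $\eps=k/(5gK^3)$,
  which is at most $1/(10K^3)$ since $g\ge2k$. The minimums of the other objects
  imply that $\mu_z'\le c_z-k$. Since $4K+2\le5K$,
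  \[
    \mu_z'\le c_z-k\le c_z-g(4K+2)\eps K^2=g(4K+2)t_z^\eps.
  \]
  Thus Lemma \ref{lem:grid} applies. Every member $i$ of either team through
  $j=(s,0)$ has
  \[
    \ell_i(\mu^*,\mu')\ge\mu_i^*(P(j))-\mu_i'(P(j))\ge t_j-t_j^\eps=\eps(K^2-s).
  \]
  No route contains two points with $p=0$. Therefore
  \[
    L(\mu^*,\mu')\ge2g\eps\sum_{s=1}^{K^2}(K^2-s)=\frac{k(K^2-1)}{5K}
    \ge\frac{3kK}{20}\ge\frac{kR}{40}.\qedhere
  \]
\end{proof}

\begin{proof}[\textbf{Proof of the lower bound in Theorem \ref{thm:capacity}}]
  Use the same market with no minimums, and lower $c_z$ to $c_z-k\ge1$. Before
  the change, every SD efficient and envy free mechanism selects $\mu^*$. The
  proof of the second part of Theorem \ref{thm:lower} used $m'$ only to obtain
  $\mu_z'\le c_z-k$. This inequality is now the capacity constraint, so the same
  bound holds.
\end{proof}

Finally, the divisibility of $g$ by $4K^2$ served only to make the quotas
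integers. If fractional quotas are allowed, take $R=\sqrt{N/k}$ and $g=2k$. The
teams then contain at most $8kK^2\le N/2$ agents, and the rest of the argument
gives a total loss of at least $\sqrt{kN}/40$. Here $\mu^*$ is SD efficient and
envy free because it is the outcome $\PS(c)$ of an eating process with equal
speeds. This proves the claim in Remark \ref{rem:fractional}.

\end{document}
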